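# Sparse Invariant Risk Minimization Needs Cubically Many Samples: Tight Bounds in a Gaussian Anti-Causal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du and Banerjee (2025) bound the sample complexity of $L_0$-constrained Invariant Risk Minimization (IRM) by $\mathrm{poly}(k)\log(md)$ per environment, where $k$ of the $d$ features are invariant and there are $m$ environments. We determine how far this can be improved in a Gaussian version of their model. The invariant coefficients have magnitude at least of order $k^{-1/2}$. The spurious features have signal-to-noise ratios of a common order $\lambda\ge1$, and their noise variances vary across environments by a relative amount at least $\Delta$. First, for large $k$, $d\ge 2k$ and at least $k$ samples per environment, the worst-case total sample complexity of their loss-difference estimator is

$$\Theta\Big(\Delta^{-2}\big[\lambda^2k^3(m+\log k)+\lambda k^2\log d\big]\Big).$$

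The lower bound holds even if the penalty weight is chosen after seeing the data. Second, for $d\ge k^3$, the term $\lambda k^2\Delta^{-2}\log d$ is necessary for every subset score that follows the IRM principle of preferring a much more accurate subset with invariant regression coefficients. A test-then-fit score attains it when $m=O(\log d)$. These limits belong to the methods: for fixed $m$ and $\Delta$, a screening rule that uses the structure of the model needs only $O(k\log d)$ samples.

## 1 INTRODUCTION

A representation learned by a large network usually contains a few features that determine the label and many that merely accompany it. A predictor built on the second kind can fail when the environment changes. Invariant Causal Prediction (Peters et al., 2016) and IRM (Arjovsky et al., 2020) separate the two kinds by comparing training environments. With squared loss, IRM seeks the most accurate set of features whose least-squares coefficients agree in all environments.

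Zhou et al. (2022) added a sparsity constraint to keep this comparison from overfitting. Du and Banerjee (2025) gave a non-asymptotic analysis of the resulting estimator in a model where spurious features are noisy copies of the label. Their Theorem 1 states that $\mathrm{poly}(k)\log(md/\delta)$ samples per environment suffice to select the invariant features with probability $1-\delta$.

This leaves two questions. First, what is the polynomial? Ordinary sparse regression needs about $k\log d$ samples, and one might hope that invariance costs little more. Second, if it costs more, is the cause this particular penalty or the principle behind it?

Both answers come from the fact that spurious features conceal one another. A single noisy copy of the label has a regression coefficient that visibly changes with its noise level. An average of $k$ copies is almost the label itself, so its coefficient is almost one in every environment. The invariance penalty of the $k$ copies can therefore be $k^2$ times smaller than that of one copy. Meanwhile, sampling noise charges the true features a penalty of order $k/n$ per sample when each environment has $n$ samples. Our contributions are as follows.

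**A Lower Bound for Sparse IRM.** We give an instance on which no penalty weight selects the invariant features below the sample size in the abstract (Theorem 2). In particular, each environment needs $\Omega(k^3)$ samples, however many environments there are.

**A Matching Upper Bound.** The same sample size suffices throughout our Gaussian class (Theorem 1). The factor $\log d$ does not multiply the cubic term, and no factor $\log m$ is needed. For fixed $m,\lambda,\Delta$ the answer is $\Theta(k^3\log k)$ for all $2k\le d\le k^k$.

**The Cost of Coefficient Invariance.** With $d\ge k^3$ and fewer than about $\lambda k^2\Delta^{-2}\log d$ samples, some $k$ spurious columns look like a sample from a model in which their coefficients are *exactly* invariant. This gives a lower bound for a whole class of methods, including the estimator of Fan et al. (2024). The bound is attained within the class when $m=O(\log d)$ (Theorem 3).

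## 2 RELATED WORK

**Sparse Invariant Regression.** The model and estimator are those of Zhou et al. (2022) and Du and Banerjee (2025), who give upper bounds. Fan et al. (2024) prove selection consistency for a gradient penalty restricted to the support, and Feng et al. (2026) treat its $L_0$-constrained version in generalized linear models. These two analyses are expressed through eigenvalue bounds and an assumed separation of non-invariant sets. Both quantities deteriorate with $k$ in the present model. We assume separation only for individual features and derive matching bounds from it. Zhang et al. (2026) compare residual variances as well as coefficients, which weakens the identification condition. Theorem 3 shows that comparing only coefficients is costly even when it does identify the target.

**Limits of IRM.** Rosenfeld et al. (2021) construct nearly invariant predictors that use spurious features. Guo et al. (2021) observe that IRM degrades under strong spurious correlation, and Kamath et al. (2021) show its fragility under sampling. Ahuja et al. (2021) give finite-sample upper bounds. Lower bounds are known for the error probability of invariant causal prediction (Goddard et al., 2022), for invariant subspace estimation (Zhou et al., 2026), and for computation (Gu et al., 2025; Zhou et al., 2026). We know of no earlier tight sample complexity for sparse IRM.

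**Techniques.** The loss-difference penalty is the numerator of the statistic of Chow (1960). Our comparison of pooled risks is the usual best-subset argument (Wainwright, 2009). Lemma 4 uses truncated rejection sampling, as in the rejection kernels of Brennan et al. (2018). Testing subsets for invariance and keeping the most accurate one is due to Rojas-Carulla et al. (2018), following Peters et al. (2016).

## 3 PROBLEM SETTING

### 3.1 DATA GENERATION

There are $m\ge2$ environments with $n$ independent samples each, and $N=mn$. We write $k=d_{\rm inv}\ge 2$ and assume $d\ge2k$ and $n\ge k$ throughout. In environment $e$,

$$y=\gamma^\top x_{\rm inv}+\epsilon,\qquad x_s^e=y\,\zeta_s+\alpha^e\odot\epsilon_s,\qquad x_r=\zeta_r\odot\epsilon_r. \tag{1}$$

These are the invariant, spurious and random features. The learner does not know the index set $S_{\rm inv}$ of the invariant ones. The entries of $\zeta_s$ and $\zeta_r$ are nonzero. For a spurious feature $j$, let $\tau_j^e=(\alpha_j^e/\zeta_{s,j})^2$ be its noise-to-signal ratio.

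**Assumption 1.** The coordinates of $x_{\rm inv},\epsilon,\epsilon_s,\epsilon_r$ are independent standard Gaussians. For given $\lambda\ge1$ and $0<\Delta\le1/4$:

- (a) $\|\gamma\|_2=1$ and $\gamma_j^2\ge1/(4k)$ for all $j\in S_{\rm inv}$;
- (b) $\lambda\tau_j^e\in[1/2,2]$ for all spurious $j$ and all $e$;
- (c) $\min_{u\in\mathbb R}\frac1m\sum_e(\lambda\tau_j^e-u)^2\ge\Delta^2$ for all spurious $j$.

All our lower bounds use one member of this class.

**Definition 1** (Hard instance). Fix numbers $s_e\in[-2,2]$ with $\sum_es_e=0$ and $\sum_es_e^2=m$. Let $\gamma_j=k^{-1/2}$, and let all the other $d-k$ features be spurious, with

$$x_j^e=y+\sqrt{\tau^e}\,\epsilon_{s,j},\qquad \tau^e=(1+\Delta s_e)/\lambda.$$

### 3.2 SELECTING INVARIANT FEATURES

Let $X_S^e$ and $y^e$ be the data of environment $e$ on a feature set $S$. Stacking the environments gives $X_S$ and $y\in\mathbb R^N$. Define the pooled risk and the penalty by

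$$Q(S)=\min_v\|y-X_Sv\|^2,\qquad P(S)=Q(S)-\sum_e\min_v\|y^e-X_S^ev\|^2.$$

The loss-difference objective in Equations (12)–(13) of Du and Banerjee (2025) is

$$\hat{\mathcal L}_\rho(S)=Q(S)+\rho P(S). \tag{2}$$

A *score* is any measurable function $\Psi(S)\in\mathbb R\cup\{\infty\}$ of the data $(y^e,X_S^e)_{e\le m}$, the same function for all sets of a given size. It *selects* $S_{\rm inv}$ if $\Psi(S_{\rm inv})<\Psi(S)$ for every $S\ne S_{\rm inv}$ with $|S|\le k$. For $\hat{\mathcal L}_\rho$, this is the conclusion of their Theorem 1.

The next definition isolates a weak consequence of the IRM principle.

**Definition 2** (Coefficient-based score). Let $(y,x_{\rm inv})$ be as in the hard instance. A block $B$ of $k$ further features is a *better invariant block* if:

- in each environment, $(y,x_{\rm inv},x_B)$ is a nondegenerate centered Gaussian vector, and each feature in $B$ has variance at most $6$;
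- the population least-squares coefficients of $y$ on $x_B$ are the same in all environments;
- the residual variance of this regression is at most $6/k$ in each environment.

A score is *coefficient-based*, at given $k,m,n$, if $\Pr[\Psi(B)\le\Psi(S_{\rm inv})]\ge0.95$ for every better invariant block $B$.

Such a block satisfies the IRM constraint exactly, and its risk is at most $6/k$ times that of $S_{\rm inv}$. The hard instance contains no such block.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line, and $k_0$ is a large absolute constant. Terms $o(1)$ vanish as $k\to\infty$, uniformly in the other parameters.

## 4 SAMPLE COMPLEXITY OF SPARSE IRM

### 4.1 THEORETICAL RESULTS

**Theorem 1** (Upper bound). *There are absolute constants $C_1,C$ such that the following holds under Assumption 1. Let $\delta\in(0,1/2]$ and $\rho=C_1\lambda^2k^2/\Delta^2$. If*

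$$N\ge\frac{C}{\Delta^2}\Big[\lambda^2k^3\Big(m+\log\frac k\delta\Big)+\lambda k^2\log\frac d\delta\Big],$$

*then $\hat{\mathcal L}_\rho$ selects $S_{\rm inv}$ with probability at least $1-\delta$.*

**Theorem 2** (Lower bound for every penalty weight). *Consider the hard instance with $k\ge k_0$. If*

$$N\le\frac{c}{\Delta^2}\Big[\lambda^2k^3(m+\log k)+\lambda k^2\log d\Big],$$

*then with probability at least $0.9$ there is no $\rho\ge0$ for which $\hat{\mathcal L}_\rho$ selects $S_{\rm inv}$.*

For constant $\delta$, the two bounds agree up to an absolute constant in all five parameters $k,d,m,\lambda,\Delta$.

**Remark 1.** Rescaling a feature changes neither $Q$ nor $P$. Dividing the spurious features of the hard instance by $\sqrt{d-k}$ gives $\|\zeta_s\|_2=1$ and $\|\alpha^e\|_2\le2$. Thus the bounded-norm scale parameters of Du and Banerjee (2025) do not avoid Theorem 2. □

The term $\lambda k^2\log d$ persists when the penalty is replaced. We consider two other scores. The first is the objective of Fan et al. (2024) on a fixed support, up to normalization:

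$$\Psi^{\rm grad}_\rho(S)=\min_v\Big\{\|y-X_Sv\|^2+\frac\rho n\sum_e\big\|X_S^{e\top}(y^e-X_S^ev)\big\|^2\Big\}.$$

The second tests first and fits afterwards:

$$\Psi^{\rm test}(S)=\begin{cases}Q(S)&\text{if }P(S)\le 8kQ(S)/n,\\ \infty&\text{otherwise.}\end{cases}$$

For $k\ge k_0$ and $n\ge16k$, Lemma 5 shows that $\hat{\mathcal L}_\rho$, $\Psi^{\rm grad}_\rho$ and $\Psi^{\rm test}$ are all coefficient-based. Adding a penalty on $|S|$ does not affect this.

**Theorem 3** (The cost of coefficient invariance). *Let $k\ge k_0$.*

*(a) If $d\ge k^3$ and $N\le c\lambda k^2\Delta^{-2}\log d$, then on the hard instance every coefficient-based score selects $S_{\rm inv}$ with probability at most $0.1$.*

*(b) Under Assumption 1, if $N\ge C\lambda k^2\Delta^{-2}(m+\log d)$, then $\Psi^{\rm test}$ selects $S_{\rm inv}$ with probability at least $0.9$.*

### 4.2 PROOF SKETCHES

Complete proofs are in Appendices A–C. Each of the three terms in Theorem 2 has its own cause.

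*The term $\lambda^2k^3m/\Delta^2$.* On $k$ spurious features of the hard instance, the optimal weights sum to $2k/(2k+\tau^e)$. This sum varies by about $\Delta/(\lambda k)$ across environments. The set therefore pays a penalty of order at most $H+m$, where $H=N\Delta^2/(\lambda k)^2$. The invariant set pays about $mk$ from sampling noise. Until $H$ reaches $mk$, the spurious set has both the smaller risk and the smaller penalty.

*The term $\lambda^2k^3\log k/\Delta^2$.* Beyond that point, rejecting the spurious set requires $\rho\gtrsim N/H$. By chance, however, one invariant feature contributes about $\log k$ to the penalty. Deleting it adds only about $N/k$ to the risk, so keeping it requires $\rho\lesssim N/(k\log k)$. The two requirements conflict until $H\gtrsim k\log k$.

*The term $\lambda k^2\log d/\Delta^2$.* Changing the loading of each spurious feature on $y$ by $O(\Delta/(\lambda k))$ in each environment makes a block of $k$ such features exactly invariant. The divergence between an original and a modified column is $O(N\Delta^2/(\lambda k^2))$. When this is small compared with $\log d$, rejection sampling finds $k$ observed columns with almost the modified law. This also proves Theorem 3(a).

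For Theorem 1, the main difficulty is that the large weight $\rho$ amplifies fluctuations of the penalty. Allowing a fluctuation of $\log d$ for each added random feature would give a bound of order $k^3\log d$. Lemma 3 shows that such a feature can *lower* the penalty only by a much smaller amount.

### 4.3 ALGORITHMS THAT NEED FEWER SAMPLES

The score $\Psi^{\rm test}$ removes the cubic term because it measures the penalty of a set relative to that set's own risk. It needs neither $\lambda$ nor $\Delta$, but it still searches over subsets. An elementary rule that uses the form of (1) does better and runs in time $O(Nd)$.

**Remark 2** (Screening). Regress each feature on $y$ in each environment. The estimated residual variance is the true one times $\chi^2_{n-1}/(n-1)$. The ratio of the largest to the smallest true residual variance is $1$ for a non-spurious feature. By Assumption 1(b,c), it is at least $1+\Delta$ for a spurious one.

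Discard the features whose estimated ratio exceeds $1+\Delta/2$. Of the rest, keep the $k$ with the largest absolute pooled correlation with $y$. The true correlations have magnitude at least $(8k)^{-1/2}$ on $S_{\rm inv}$ and vanish on random features. By Bernstein's inequality and a union bound, both steps succeed with probability $1-\delta$ once

$$N\ge C\big[k\log(d/\delta)+m\Delta^{-2}\log(md/\delta)\big].\qquad\square$$

Table 1: Sample complexity under Assumption 1, for fixed $m,\lambda,\Delta$, large $k$ and $d\ge k^3$.

| Method | Samples |
|---|---|
| Loss-difference sparse IRM, best $\rho$ | $\Theta(k^3\log k+k^2\log d)$ |
| Best coefficient-based score | $\Theta(k^2\log d)$ |
| Screening | $O(k\log d)$ |

## 5 CONCLUSIONS

In the Gaussian class studied here, the polynomial in the guarantee for loss-difference sparse IRM has degree three, and the coefficient of $\log d$ has degree two. The cubic term comes from the additive penalty and can be removed. The quadratic term is shared by all coefficient-based scores.

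The lower bounds apply to any larger class containing the hard instance. The upper bounds use Gaussianity and comparable signal-to-noise ratios. Theorem 3 leaves a gap when $m$ is much larger than $\log d$. Our results concern global minimizers over subsets, and we make no claim about iterative hard thresholding on the full-gradient IRMv1 penalty.

## References

K. Ahuja, J. Wang, A. Dhurandhar, K. Shanmugam, and K. R. Varshney. Empirical or invariant risk minimization? A sample complexity perspective. *ICLR*, 2021.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

G. C. Chow. Tests of equality between sets of coefficients in two linear regressions. *Econometrica*, 1960.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

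J. Du and A. Banerjee. Computationally efficient methods for invariant feature selection with sparsity. *UAI*, PMLR 286:1112–1120, 2025.

J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 2024.

Y. Feng, S. Zhou, X. Guo, and L. Kong. Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149, 2026.

A. Goddard, Y. Xiang, and I. Soloveychik. Lower bounds on the error probability for invariant causal prediction. arXiv:2206.14362, 2022.

Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

R. Guo, P. Zhang, H. Liu, and E. Kiciman. Out-of-distribution prediction with invariant risk minimization: The limitation and an effective fix. arXiv:2101.07732, 2021.

P. Kamath, A. Tangella, D. J. Sutherland, and N. Srebro. Does invariant risk minimization capture invariance? *AISTATS*, 2021.

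B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *JRSS B*, 2016.

M. Rojas-Carulla, B. Schölkopf, R. Turner, and J. Peters. Invariant models for causal transfer learning. *JMLR*, 2018.

E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 2009.

X. Zhang, R. Mazumder, and A. Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.

X. Zhou, Y. Lin, W. Zhang, and T. Zhang. Sparse invariant risk minimization. *ICML*, 2022.

Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

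## A PRELIMINARIES

Since $P$ and $Q$ are invariant under rescaling of features, we take all entries of $\zeta_s$ and $\zeta_r$ to be $1$.

We use three standard tail bounds. Each fails with probability at most $2\exp(-u)$.

- A standard Gaussian has absolute value at most $\sqrt{2u}$.
- $\nu-2\sqrt{\nu u}\le\chi^2_\nu\le\nu+2\sqrt{\nu u}+2u$ (Laurent and Massart, 2000).
- For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+\sqrt{2u}$ of $\sqrt p$ (Davidson and Szarek, 2001).

Let $U_S$ be the orthogonal projector in $\mathbb R^N$ onto the column span of $X_S$. Let $V_S$ be the block-diagonal projector whose $e$-th block projects onto the column span of $X_S^e$. Then $W_S=V_S-U_S$ is a projector, of rank $(m-1)|S|$ almost surely when $|S|\le k$. We have

$$Q(S)=\|(\mathrm{Id}-U_S)y\|^2,\qquad P(S)=\|W_Sy\|^2=\min_v\|V_S(y-X_Sv)\|^2. \tag{3}$$

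The minimum is attained at the pooled least-squares fit.

A subscript $*$ stands for $S_{\rm inv}$, and $\epsilon$ also denotes the stacked label noise. Since $y=X_*\gamma+\epsilon$,

$$Q(S_{\rm inv})=\|(\mathrm{Id}-U_*)\epsilon\|^2\sim\chi^2_{N-k},\qquad P(S_{\rm inv})=\|W_*\epsilon\|^2\sim\chi^2_{(m-1)k}. \tag{4}$$

In particular, with probability $1-o(1)$,

$$Q(S_{\rm inv})\ge N/4,\qquad P(S_{\rm inv})\ge mk/4. \tag{5}$$

For the set $S$ under discussion, let $\Sigma^e$, $\beta^e$ and $r^e$ be the covariance of $x_S$, the population least-squares coefficients and the residual variance in environment $e$. By Gaussianity, $y^e=X_S^e\beta^e+\eta^e$, where $\eta^e\sim\mathcal N(0,r^e\,\mathrm{Id})$ is independent of $X_S^e$. We write $\|h\|_\Sigma^2=h^\top\Sigma h$.

## B PROOF OF THE UPPER BOUND

Assumption 1 holds throughout this section. Put $\ell=\log(d/\delta)$ and $M=m+\log(k/\delta)$.

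### B.1 SETS WITH SPURIOUS FEATURES

**Lemma 1.** *Let $S$ contain $t\ge1$ spurious features. Then $r^e\le2/(\lambda t)$. Moreover, for every $v\in\mathbb R^S$ and every set $G$ of at least $(1-\Delta^2/5)m$ environments,*

$$\sum_{e\in G}\|v-\beta^e\|^2_{\Sigma^e}\ge\frac{m\Delta^2}{288\lambda^2t^2}.$$

*Proof.* Let $T$ be the spurious part of $S$, and let $\omega=\mathrm{Var}(y\mid x_{S\setminus T})$. This number lies in $[1,2]$ and does not depend on $e$. The features in $T$ are observations of $y$ with independent errors, so Gaussian conditioning gives

$$r^e=\Big(\frac1\omega+\sum_{j\in T}\frac1{\tau_j^e}\Big)^{-1},\qquad \tau_j^e\beta_j^e=r^e=\omega\Big(1-\sum_{i\in T}\beta_i^e\Big)\quad(j\in T). \tag{6}$$

Since $\sum_T1/\tau_j^e\ge\lambda t/2\ge1/2$, we get $r^e\le2/(\lambda t)$ and $\sum_T\beta_i^e\ge1/3$.

Put $h^e=v-\beta^e$ and $D_e=\|h^e\|_{\Sigma^e}^2$. Conditioning on $x_{S\setminus T}$ shows that

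$$D_e\ge\omega\Big(\sum_{i\in T}h_i^e\Big)^2+\sum_{j\in T}\tau_j^e(h_j^e)^2. \tag{7}$$

If $\sum_Tv_i\le1/6$, then $D_e\ge1/36$ for all $e$, which suffices.

Otherwise $\|v_T\|^2\ge1/(36t)$. By (6), for $j\in T$,

$$\tau_j^ev_j-\omega\Big(1-\sum_{i\in T}v_i\Big)=\tau_j^eh_j^e+\omega\sum_{i\in T}h_i^e. \tag{8}$$

The mean of $\lambda\tau_j^e$ over $G$ lies in $[1/2,2]$. Hence Assumption 1(b,c) gives

$$\min_u\sum_{e\in G}(\lambda\tau_j^e-u)^2\ge m\Delta^2-\frac94\cdot\frac{m\Delta^2}5\ge\frac{m\Delta^2}2.$$

Square (8) and sum over $j\in T$ and $e\in G$. The second term on the left of (8) does not depend on $e$, so the left side sums to at least $\|v_T\|^2m\Delta^2/(2\lambda^2)\ge m\Delta^2/(72\lambda^2t)$. By (7) and $\tau_j^e,\omega\le2$, the right side sums to at most $4t\sum_GD_e$. □

**Lemma 2.** *Suppose $N\ge C\lambda k^2\Delta^{-2}(m+\ell)$. With probability at least $1-\delta$, every $S$ with $|S|\le k$ that contains $t\ge1$ spurious features satisfies*

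$$P(S)\ge\frac{cN\Delta^2}{\lambda^2t^2},\qquad Q(S)\le\frac{4N}{\lambda t}.$$

*Proof.* There are at most $(d+1)^k$ sets. It therefore suffices to treat a fixed $S$ with failure probability $O(\exp(-u))$, where $u$ is a large constant times $k\ell$.

Call $e$ good if $X_S^{e\top}X_S^e\succeq(n/4)\Sigma^e$. The hypothesis gives $n\ge Ck^2/\Delta^2$, so environments are bad independently, each with probability at most $2\exp(-n/32)$. Let $q=\lceil\Delta^2m/5\rceil$. The probability of at least $q$ bad environments is at most

$$\binom mq\big(2\exp(-n/32)\big)^q\le\big(30\Delta^{-2}\exp(-n/32)\big)^q\le\exp(-nq/64)\le\exp(-N\Delta^2/320)\le\exp(-u).$$

Outside this event, Lemma 1 applied to the good environments gives, for all $v$,

$$\sum_e\|X_S^e(\beta^e-v)\|^2\ge\frac{N\Delta^2}{1152\lambda^2t^2}.$$

Next, $\|V_S\eta\|^2$ is at most $2/(\lambda t)$ times a $\chi^2_{m|S|}$ variable, and so at most $Ck(m+\ell)/(\lambda t)$. By (3) and the triangle inequality,

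$$\sqrt{P(S)}\ge\sqrt{\frac{N\Delta^2}{1152\lambda^2t^2}}-\sqrt{\frac{Ck(m+\ell)}{\lambda t}}.$$

Since $t\le k$, the hypothesis makes the second term at most half of the first.

Finally, predict $y$ by the average of the $t$ spurious features. The $N$ errors are independent centered Gaussians of variance at most $2/(\lambda t)$. Since $N\ge Cu$, their squares sum to at most $4N/(\lambda t)$. □

### B.2 SETS WITHOUT SPURIOUS FEATURES

**Lemma 3.** *Suppose $N\ge Ck\ell$. With probability at least $1-\delta$, we have $Q(S_{\rm inv})\le2N$ and $P(S_{\rm inv})\le CkM$, and the following holds. For every $S\ne S_{\rm inv}$ with $|S|\le k$ and no spurious features, writing $g=\|\gamma_{S_{\rm inv}\setminus S}\|^2$,*

$$Q(S)-Q(S_{\rm inv})\ge\frac{gN}4,\qquad P(S_{\rm inv})-P(S)\le Cgk\Big(M+\ell\sqrt{\frac{kM}N}\Big).$$

*Proof.* The first two claims follow from (4).

Write $S=I\cup Z$, where $I\subset S_{\rm inv}$ and $Z$ consists of random features. Let $A=S_{\rm inv}\setminus I$ and $a=|A|\ge1$. Then

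$$|Z|\le a\le4kg. \tag{9}$$

For each $a$ there are at most $k^a$ choices of $A$ and $d^a$ choices of $Z$. For quantities that depend only on $A$, we use the tail bounds with $u=Ca\log(k/\delta)$. For those that also depend on $Z$, we use $u=Ca\ell$. All estimates below then hold simultaneously with the required probability.

Let $w=X_A\gamma_A/\sqrt g$. This is a standard Gaussian vector independent of $(X_S,\epsilon)$. Put $z=y-X_I\gamma_I=\epsilon+\sqrt g\,w$. Then $z$ is independent of $X_S$ and has covariance $(1+g)\mathrm{Id}\preceq2\,\mathrm{Id}$. Consequently,

$$\|(U_S-U_I)z\|^2\le Ca\ell,\qquad P(I)=\|W_Iz\|^2\le CkM,\qquad\|W_I\epsilon\|^2\le CkM. \tag{10}$$

*The risk.* We have $Q(S_{\rm inv})\le\|(\mathrm{Id}-U_I)\epsilon\|^2$ and $Q(S)=\|(\mathrm{Id}-U_I)z\|^2-\|(U_S-U_I)z\|^2$. Also $\|(\mathrm{Id}-U_I)w\|^2\in[N/2,2N]$. Expanding the square gives

$$Q(S)-Q(S_{\rm inv})\ge gN/2-C\sqrt{gNa\ell}-Ca\ell\ge gN/4,$$

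by (9) and $N\ge Ck\ell$.

*Deleting $A$.* Since $U_*\succeq U_I$,

$$P(S_{\rm inv})\le\|W_I\epsilon\|^2+\|(V_*-V_I)\epsilon\|^2.$$

The last term is a $\chi^2_{ma}$ variable, so it is at most $CaM$. On the other hand,

$$P(I)\ge\|W_I\epsilon\|^2+2\sqrt g\,\langle W_I\epsilon,w\rangle.$$

Independence of $w$ and (10) give $|\langle W_I\epsilon,w\rangle|\le C\sqrt{kM}\sqrt{aM}$. By (9),

$$P(S_{\rm inv})-P(I)\le CaM+CM\sqrt{gka}\le CgkM. \tag{11}$$

*Adding $Z$.* Let $\hat v$ be the pooled least-squares fit on $S$. Since $W_I\preceq V_S$ and $W_IX_I=0$, Equation (3) gives

$$P(S)\ge\|W_Iy-W_IX_Z\hat v_Z\|^2\ge P(I)-2\|X_Z^\top W_Iy\|\,\|\hat v_Z\|.$$

The matrix $X_Z$ is independent of $(X_I,y)$. Thus $\|X_Z^\top W_Iy\|^2$ is $P(I)$ times a $\chi^2_{|Z|}$ variable, and is at most $CkMa\ell$.

Moreover, $(\mathrm{Id}-U_I)X_Z\hat v_Z=(U_S-U_I)z$. The smallest singular value of $(\mathrm{Id}-U_I)X_Z$ is that of an $(N-|I|)\times|Z|$ standard Gaussian matrix, so it is at least $\sqrt N/2$. By (10), $\|\hat v_Z\|^2\le Ca\ell/N$. Therefore

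$$P(I)-P(S)\le Ca\ell\sqrt{kM/N}.$$

Combine this with (9) and (11). □

### B.3 PROOF OF THEOREM 1

Apply Lemmas 2 and 3 with $\delta/2$. We choose $C_1$ first and the constant in the sample size afterwards.

If $S$ contains a spurious feature, then $P(S)\ge cN\Delta^2/(\lambda k)^2\ge2P(S_{\rm inv})$. Hence

$$\hat{\mathcal L}_\rho(S)-\hat{\mathcal L}_\rho(S_{\rm inv})\ge\rho P(S)/2-2N\ge(cC_1/2-2)N,$$

which is positive for large $C_1$.

If $S\ne S_{\rm inv}$ contains no spurious feature, Lemma 3 shows that the same difference is at least

$$g\left[\frac N4-CC_1\left(\frac{\lambda^2k^3M}{\Delta^2}+\frac{\lambda k^2\ell}{\Delta^2}\sqrt{\frac{\lambda^2k^3M}{N}}\right)\right].$$

Under the assumed sample size, the square root is at most $1$ and the bracket is positive. □

## C PROOFS OF THEOREMS 2 AND 3

### C.1 FINDING AN APPARENTLY INVARIANT BLOCK

**Lemma 4.** *Consider the hard instance with $k\ge k_0$, $d\ge k^3$ and $N\le c\lambda k^2\Delta^{-2}\log d$. There are a better invariant block $B$ and a randomized, data-dependent set $T$ of $k$ spurious features such that the laws of $(y,X_*,X_T)$ and $(y,X_*,X_B)$ are within total variation distance $0.02$.*

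*Proof.* Let $B$ consist of $k$ features $b_ey+\sqrt{\tau^e}\,\epsilon_j$, with independent standard Gaussian $\epsilon_j$ and loadings $b_e\in[1/2,3/2]$ to be chosen. Their variances are at most $6$. The residual variance is $r^e=(1/2+kb_e^2/\tau^e)^{-1}\le6/k$, and every regression coefficient equals

$$r^eb_e/\tau^e=2/f_e(b_e),\qquad\text{where } f_e(b)=2kb+\tau^e/b.$$

On $[1/2,3/2]$ we have $f_e'\ge2k-6\ge k$. Also $f_e(1)=2k+1/\lambda+\Delta s_e/\lambda$. We can therefore choose $b_e$ with

$$f_e(b_e)=2k+1/\lambda,\qquad|b_e-1|\le\frac{\Delta|s_e|}{\lambda k}.$$

The coefficients are now the same in all environments, so $B$ is a better invariant block.

Condition on $(y,X_*)$. The observed spurious columns are independent with a common Gaussian law $\nu_0$ on $\mathbb R^N$. The columns of $X_B$ are independent with a Gaussian law $\nu_1$ of the same covariance. The squared Mahalanobis distance between the two means is

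$$\mu^2=\sum_e(b_e-1)^2\|y^e\|^2/\tau^e,\qquad\text{with }\ \mathbb E\mu^2\le\frac{4N\Delta^2}{\lambda k^2}.$$

For small $c$, Markov's inequality gives $\mu^2\le(\log d)/16$ with probability at least $0.99$. Work on this event.

Let $\Lambda=d\nu_1/d\nu_0$. Under $\nu_1$ we have $\log\Lambda\sim\mathcal N(\mu^2/2,\mu^2)$, so

$$\nu_1(\Lambda>\sqrt d)\le\exp\big(-8(15/32)^2\log d\big)\le1/d.$$

Thus the measure $\pi=\min(\sqrt d\,\nu_0,\nu_1)$ has mass at least $1-1/d$.

Accept each spurious column $x$ independently with probability $\min(1,\Lambda(x)/\sqrt d)$. A column is accepted with probability at least $(1-1/d)/\sqrt d$, and an accepted column has law proportional to $\pi$. Both this law and $\nu_1$ are at least $\pi$ as measures, so their total variation distance is at most $1/d$.

The number of accepted columns is binomial with mean at least $\sqrt d/4\ge k^{3/2}/4$. It is therefore at least $k$ with probability $1-o(1)$. Let $T$ be the first $k$ accepted columns, or any $k$ spurious columns if too few are accepted. Given which columns are accepted, the accepted columns are independent. The overall distance is at most $0.01+k/d+o(1)\le0.02$. □

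**Lemma 5.** *Let $B$ be a better invariant block. Each of the following holds with probability $1-o(1)$, uniformly in $B$.*

*(i) $Q(B)<Q(S_{\rm inv})$ and $P(B)<P(S_{\rm inv})$.*

*(ii) If $n\ge16k$, then $\Psi^{\rm grad}_\rho(B)<\Psi^{\rm grad}_\rho(S_{\rm inv})$ for all $\rho\ge0$.*

*(iii) If $n\ge2k$, then $\Psi^{\rm test}(B)<\Psi^{\rm test}(S_{\rm inv})$.*

*Proof.* Write $y=X_B\beta+\eta$ with the common coefficient vector $\beta$.

(i) We have $Q(B)\le\|\eta\|^2$ and $P(B)\le\|V_B\eta\|^2$. These upper bounds have means at most $6N/k$ and $6m$. Apply Markov's inequality and (5).

(ii) On $B$ take $v=\beta$. Its risk is below $N/4$ with probability $1-o(1)$, as in (i). Its gradient penalty $n^{-1}\sum_e\|X_B^{e\top}\eta^e\|^2$ has mean $\sum_er^e\,\mathrm{tr}\,\Sigma^e\le36m$.

For $S_{\rm inv}$, form $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of environments. With probability $1-o(1)$, a given pair has both Gram matrices $\succeq(n/4)\mathrm{Id}$, and its own two-environment statistic $P\sim\chi^2_k$ is at least $k/2$. By (3), such a pair contributes at least $k/8$ to the gradient penalty for every $v$.

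By Markov's inequality, at least half of the pairs are of this kind with probability $1-o(1)$. Every $v$ on $S_{\rm inv}$ then has gradient penalty at least $mk/48$, and by (5) it has risk at least $N/4$. With probability $1-o(1)$, both exceed the values on $B$.

(iii) Consider any set of $k$ jointly Gaussian features with common coefficients. Its statistics satisfy $P\le\|V\eta\|^2$ and $Q\ge\|(\mathrm{Id}-V)\eta\|^2$. These bounds are distributed as $\sum_er^e\chi^2_k$ and $\sum_er^e\chi^2_{n-k}$, each with independent summands. By Chebyshev's inequality, with probability at least $1-10/k$,

$$P\le2k\sum_er^e\qquad\text{and}\qquad Q\ge\frac n4\sum_er^e. \tag{12}$$

On this event the set passes the test $P\le8kQ/n$. Applying this to $B$ and using (i) gives $\Psi^{\rm test}(B)=Q(B)<Q(S_{\rm inv})\le\Psi^{\rm test}(S_{\rm inv})$. □

### C.2 PROOF OF THEOREM 3

(a) By Lemma 4 and Definition 2, $\Psi(T)\le\Psi(S_{\rm inv})$ with probability at least $0.93$. On this event $\Psi$ does not select $S_{\rm inv}$.

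(b) Apply Lemmas 2 and 3 with $\delta=0.01$. By (12), $S_{\rm inv}$ passes the test with probability at least $1-10/k$. Every set with a spurious feature has $P(S)/Q(S)\ge c\Delta^2/(\lambda k)>8k/n$, so it fails the test. Every remaining $S\ne S_{\rm inv}$ has $Q(S)>Q(S_{\rm inv})$. □

### C.3 DELETING AN INVARIANT FEATURE

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. In the hard instance, suppose $m\le c_0\log k$ and $n\ge k^3/50$. With probability $1-o(1)$, some set $I_j=S_{\rm inv}\setminus\{j\}$ satisfies*

$$P(S_{\rm inv})-P(I_j)\ge\tfrac12\log k,\qquad Q(I_j)-Q(S_{\rm inv})\le4N/k.$$

*Proof.* Each estimate below holds with probability $1-o(1)$, simultaneously for all $e$ and $j$. Put

$$\Gamma^e=X_*^{e\top}X_*^e/n,\qquad\xi^e=X_*^{e\top}\epsilon^e/\sqrt n,$$

and let bars denote averages over environments. The singular value bound with $u=k$ gives $\|\Gamma^e-\mathrm{Id}\|\le C\sqrt{k/n}\le C/k$. Given $\epsilon$, the $\xi_j^e$ are independent centered Gaussians with variances $\|\epsilon^e\|^2/n\in[0.9,1.1]$. In particular, $\sum_e\|\xi^e\|^2\le2mk$.

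For $I\subseteq S_{\rm inv}$,

$$\|W_I\epsilon\|^2=\sum_e\xi_I^{e\top}(\Gamma^e_{II})^{-1}\xi_I^e-m\,\bar\xi_I^\top(\bar\Gamma_{II})^{-1}\bar\xi_I.$$

Replacing each inverse by the identity changes this by at most $(C/k)\sum_e\|\xi^e\|^2\le Cm$. Hence

$$\Big|\,\|W_I\epsilon\|^2-\sum_{j\in I}J_j\Big|\le Cm,\qquad\text{where } J_j=\sum_e(\xi_j^e-\bar\xi_j)^2. \tag{13}$$

We have $J_j\ge(\xi_j^1-\xi_j^2)^2/2$. Given $\epsilon$, these $k$ lower bounds are independent, and each is at least $0.9$ times a $\chi^2_1$ variable. The maximum of $k$ independent $\chi_1^2$ variables is $(2+o(1))\log k$ in probability. So $\max_jJ_j\ge\log k$.

The column $X_j$ is independent of $(W_{I_j},\epsilon)$, and $\|W_{I_j}\epsilon\|^2\le Cmk$ by (13). The tail bounds with $u=2\log k$ give

$$P(I_j)=\|W_{I_j}(\epsilon+X_j/\sqrt k)\|^2\le\|W_{I_j}\epsilon\|^2+C\sqrt{m\log k}+Cm.$$

For the index $j$ that maximizes $J_j$, Equations (4) and (13) now yield

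$$P(S_{\rm inv})-P(I_j)\ge\log k-C\sqrt{m\log k}-Cm\ge\tfrac12\log k,$$

provided $c_0$ is small.

Finally, $U_*-U_{I_j}$ has rank one and is independent of $\epsilon$. Thus, for all $j$,

$$Q(I_j)-Q(S_{\rm inv})=\|(U_*-U_{I_j})(\epsilon+X_j/\sqrt k)\|^2\le C\log k+2\|X_j\|^2/k\le4N/k.\qquad\square$$

### C.4 PROOF OF THEOREM 2

Put $H=N\Delta^2/(\lambda k)^2$. The hypothesis reads

$$H\le c\,\big(km+k\log k+\lambda^{-1}\log d\big). \tag{14}$$

Fix a set $T_0$ of $k$ spurious features. By (6), all its coefficients in environment $e$ equal $2/(2k+\tau^e)$, and $r^e\le2/k$. Let $v$ have all entries equal to $2/(2k+1/\lambda)$. The entries of $v-\beta^e$ are equal and have magnitude at most $\Delta|s_e|/(2\lambda k^2)$. The sum of the features in $T_0$ has variance $2k^2+k\tau^e\le4k^2$. Hence $\|v-\beta^e\|^2_{\Sigma^e}\le\Delta^2s_e^2/(\lambda k)^2$, and (3) gives

$$\mathbb E\,P(T_0)\le\sum_e\big(n\|v-\beta^e\|_{\Sigma^e}^2+kr^e\big)\le H+2m.$$

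Predicting $y$ by the average of these features shows that $\mathbb E\,Q(T_0)\le N/k$.

By Markov's inequality, with probability at least $0.99-o(1)$ we have $P(T_0)\le100H+200m$, $Q(T_0)\le N/8$ and (5). For large $k$, it follows that for all $\rho\ge0$,

$$\hat{\mathcal L}_\rho(T_0)-\hat{\mathcal L}_\rho(S_{\rm inv})\le-\frac N8+\rho\Big(100H-\frac{mk}8\Big). \tag{15}$$

Let $c_2=\min(c_0/800,\,1/7000)$. There are three cases.

*Case 1: $H\le km/800$.* The right side of (15) is negative for all $\rho\ge0$.

*Case 2: $km/800<H\le c_2k\log k$.* If $\rho<N/(800H)$, the right side of (15) is negative. To handle larger $\rho$, note that $m\le c_0\log k$ and $n=H\lambda^2k^2/(m\Delta^2)\ge k^3/50$, so Lemma 6 applies. For all $\rho\ge N/(800H)$,

$$\hat{\mathcal L}_\rho(I_j)-\hat{\mathcal L}_\rho(S_{\rm inv})\le\frac{4N}k-\frac{N\log k}{1600H}<0.$$

*Case 3: $H>\max(km/800,\,c_2k\log k)$.* For small $c$, the first two terms on the right of (14) sum to at most $H/2$. Thus $H\le2c\lambda^{-1}\log d$. This gives both $N\le2c\lambda k^2\Delta^{-2}\log d$ and $\log d\ge k\log k\ge3\log k$, so Lemma 4 applies. Together with Lemma 5(i), it shows that with probability at least $0.98-o(1)$ some spurious set $T$ has $Q(T)<Q(S_{\rm inv})$ and $P(T)<P(S_{\rm inv})$. This set has a smaller objective than $S_{\rm inv}$ for all $\rho\ge0$.

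In each case, with probability at least $0.9$ for $k\ge k_0$, no value of $\rho$ selects $S_{\rm inv}$. □
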